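# From Configuration-Space Clearance to Point–Line Incidences: Sharp Exponents in Learning-Based Collision Detection for Planar Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned collision detectors replace exact geometric tests with a classifier trained on sampled configurations. For a robot with $d$ degrees of freedom, Tubul, Tamar, Solovey and Salzman converted a clearance $\delta$ into a feature-space margin, and deduced a sample bound of order $\delta^{-9d/4}$. We ask what the true exponents are when the robot is known and only the obstacles are unknown. We determine them for every planar arm with at least two links. When the links are segments, the best margin over all feature maps is $\delta^{1+o(1)}$ and the optimal sample complexity is $\delta^{-3/2+o(1)}$. Thus no choice of kernel makes the usual margin-based bound optimal. When the links have a fixed positive thickness, the sample complexity drops to $\delta^{-1+o(1)}$. The exponent $3/2$ is that of the minimal distance problem, which arose in work on Heilbronn's triangle problem. To obtain it, we extend the incidence theorem of Cohen, Pohoata and Zakharov to sequences in which each point avoids only the *earlier* lines.

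## I. Introduction

A motion planner spends much of its time on *collision detection* (CD), that is, on deciding whether the robot meets an obstacle in a given configuration. A *learned collision detector* (LCD) answers such queries with a classifier trained on exactly labeled examples [1], [2]. Each label costs a call to an exact detector, so we would like to know how many are needed.

Tubul et al. [3] studied this question in terms of *clearance*, the distance from a configuration to the nearest one with the opposite label. They placed Gaussian features on a grid in the configuration space (C-space) and showed that clearance $\delta$ yields a margin. It follows that a support vector machine (SVM) reaches error $\varepsilon$ with about $(\sqrt d/\delta)^{9d/4}/\varepsilon^2$ samples. For their running example, a two-link arm, this is $\delta^{-9/2}/\varepsilon^2$.

That analysis allows the forbidden region to be any subset of the C-space. For an actual robot, a single obstacle point forbids a whole family of configurations, and the kinematics determine which families occur. This raises two questions. *For a given robot, how much margin can clearance provide? And does the best margin give the right number of samples?*

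We answer both for planar arms. The best margin is linear in $\delta$, up to logarithms, so margin-based sample bounds cannot go below $\delta^{-2}$. The right number of samples is $\delta^{-3/2+o(1)}$. Both exponents are the same for two links as for any larger number.

We review related work in Sec. II and state the results we use in Sec. III. Sec. IV presents the theorems with proof sketches. Sec. V gives an LCD that attains the optimal exponent without knowing $\delta$ and never accepts a colliding configuration. Sec. VI compares the bounds, and Sec. VII discusses limitations. Full proofs are in the appendix.

## II. Related Work

### A. Learning-Based Collision Detection

Das and Yip developed kernel-based LCDs [1] and improved them by building forward kinematics into the kernel [2]. Our margin theorem gives the limit of such improvements for planar arms.

Our learner reuses regions already known to be free. This idea appears in the safety certificates of Bialkowski et al. [4]. In learning theory it is the closure algorithm [5], whose leave-one-out analysis is standard. The new part is the geometric bound that this analysis requires.

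### B. Sample Complexity and Margin

The closest work is [3]. Its exponent $9d/4$ can be lowered to $d$ by memorizing labels on a grid. We know of no earlier matching upper and lower bounds for an articulated robot.

Our upper bound on the margin is a second-moment argument in the tradition of Forster [6]. Our feature map uses a dyadic dictionary of segments, as in the beamlets of Donoho and Huo [7].

### C. Point–Line Incidences

Consider points in the unit square, each with a line through it, such that every point is $\sigma$-far from all the other lines. Cohen, Pohoata and Zakharov [8] proved that there are at most $\sigma^{-3/2-o(1)}$ such points, and deduced a bound for Heilbronn's triangle problem. Pohoata [9], building on Hunter et al. [10], showed that this exponent is sharp.

The upper bound of [8] does not apply to robot links, because a link may stop short of a point that lies on its line. We therefore prove a stronger statement. From [8] we take the rescaling of phase-space boxes, the pairing of an initial estimate with a high–low inequality, and the passage to a Lipschitz function. The high–low method is due to Roth [11] and to Guth, Solomon and Wang [12]. We show that both estimates survive an ordering constraint, and we finish with a short maximum principle.

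## III. Algorithmic Background

### A. Classification

A learner receives i.i.d. labeled samples and outputs a classifier. Its *error* is the probability of mislabeling a fresh sample from the same distribution. A set of points is *shattered* if every labeling of it can occur.

**Fact 1** ([13]). Suppose $n\ge2$ points are shattered, $\varepsilon\le1/8$ and $\xi\le1/100$. Any learner that achieves error at most $\varepsilon$ with confidence $1-\xi$, for all labelings of and distributions on these points, needs at least $(n-1)/(32\varepsilon)$ samples.

For features of norm at most one and margin $\gamma$, the Hard-SVM bound used in [3] is $O((\gamma^{-2}+\log(1/\xi))/\varepsilon^2)$ samples [14, Thm. 15.4].

### B. The Minimal Distance Problem

**Fact 2** ([9, Thm. 1.1]). For every $\eta>0$ and all sufficiently large $n$, there are points $p_1,\dots,p_n\in[0,1]^2$ and lines $\ell_i\ni p_i$ with $\operatorname{dist}(p_i,\ell_j)\ge n^{-2/3-\eta}$ for all $i\ne j$.

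## IV. Theoretical Framework

### A. Definitions

An *arm* is a planar chain of $d\ge2$ segments, anchored at the origin and joined by revolute joints. Its link lengths $l_1,\dots,l_d>0$ sum to one. Its C-space is the torus $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$ with the Euclidean metric. We write $A(q)$ for the union of the links in configuration $q$. Links may cross each other.

The base occupies a disc of radius $r_0\in(0,1)$. An *environment* is any closed set $\mathcal O\subset\{|p|\ge r_0\}$, so collisions occur in the annulus $W=\{r_0\le|p|\le1\}$. A configuration is *forbidden*, with label $f(q)=+1$, if $A(q)$ meets $\mathcal O$. Otherwise it is *free*, with label $f(q)=-1$.

Constants $c,C>0$ may depend on the arm but never on the environment. We always take $\delta$ sufficiently small.

**Definition 1** (Clearance, after [3]). The clearance $\operatorname{cl}(q)$ is the distance from $q$ to the configurations with the opposite label. The $\delta$-interior is $\mathcal X^\delta=\{q:\operatorname{cl}(q)\ge\delta\}$.

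**Definition 2** (Optimal margin). A map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space *has margin $\gamma$* if, for every environment, some $\alpha$ with $\|\alpha\|\le1$ satisfies $f(q)\langle\alpha,\phi(q)\rangle\ge\gamma$ on $\mathcal X^\delta$. Let $\gamma^*(\delta)$ be the supremum of these margins. The map may depend on the arm and on $\delta$.

**Definition 3** (Sample complexity). Let $m(\delta,\varepsilon,\xi)$ be the least number of labeled samples from which some learner achieves error at most $\varepsilon$ with confidence $1-\xi$, for every environment and every distribution on $\mathcal X^\delta$.

**Definition 4** (Sweep and private point). The *sweep* of $q$ is
$$S_\delta(q)=\bigcup_{\|q'-q\|\le\delta/2}A(q').$$
In a list $q_1,\dots,q_n$, a *private point* of $q_j$ is a point of $A(q_j)\cap W$ that lies in no $S_\delta(q_i)$ with $i\ne j$. Let $V(\delta)$ be the greatest length of a list in which every member has a private point.

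If $q$ is free and $\operatorname{cl}(q)\ge\delta$, then $S_\delta(q)$ contains no obstacle.

### B. Theorems

Our first theorem determines how much margin clearance provides.

**Theorem 1** (Optimal feature-space margin). For every arm,
$$\frac{c\,\delta}{\log^2(1/\delta)}\le\gamma^*(\delta)\le C\delta .$$

*Proof (sketch).* We divide the workspace into tiles. In suitable affine coordinates on each tile, C-space clearance becomes ordinary distance. The features record a cover of the arm by thin dyadic pieces of these tiles.

For the upper bound, we scatter small obstacles at random and compare the labels in $\Omega(\delta^{-2})$ pairs of nearby configurations. The differences are almost uncorrelated, which forces the margin to be $O(\delta)$. ∎

The sample complexity rests on the following statement, which does not involve robots.

**Theorem 2** (Ordered point–line pairs). For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $0<\sigma\le1$, let $(x_i,y_i)\in[0,1]^2$ for $1\le i\le n$, and let $\ell_i(x)=y_i+a_i(x-x_i)$ with $|a_i|\le1$. If
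$$|y_j-\ell_i(x_j)|\ge\sigma\qquad\text{for all } i<j,\tag{1}$$
then $n\le C_\eta\,\sigma^{-3/2-\eta}$.

*Proof (sketch).* Suppose line $i$ is close to line $k$, and point $k$ is close to point $j$. Then line $i$ passes near point $j$. Taking $i\le k\le j$ produces many correctly ordered incidences at a coarse scale. By (1), they must disappear before scale $\sigma$, and this requires the points or lines to cluster. Applying this in boxes of all shapes gives an inequality for a Lipschitz function that records cluster sizes. A maximum principle for that inequality gives the bound. ∎

**Theorem 3** (Optimal sample complexity). For every arm and every $\eta>0$, there is $\delta_0>0$ such that for all $\delta\le\delta_0$, $\varepsilon\le1/8$ and $\xi\le1/100$, we have $V(\delta)\le\delta^{-3/2-\eta}$ and
$$\frac{\delta^{-3/2+\eta}}{\varepsilon}\le m(\delta,\varepsilon,\xi)\le\frac{\delta^{-3/2-\eta}}{\varepsilon}\log\frac1\xi .$$

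*Proof (sketch).* Within a tile, each private point starts a long segment that avoids the other private points. Sorting the points in the direction of these segments gives (1). This bounds $V(\delta)$, which controls the learner of Sec. V. For the lower bound, the last link realizes the lines of Fact 2, and small obstacles at the corresponding points produce every labeling. ∎

Finally, let $D_R$ be the closed disc of fixed radius $R>0$ about the origin. A *thick arm* has body $A(q)+D_R$, and its environments lie in $\{|p|\ge r_0+R\}$.

**Theorem 4** (Thick links). For every thick arm, $\varepsilon\le1/8$ and $\xi\le1/100$,
$$\frac{c}{\delta\varepsilon}\le m(\delta,\varepsilon,\xi)\le\frac{C\log(1/\delta)}{\delta\varepsilon}\log\frac1\xi .$$

*Proof (sketch).* Each private point now gives an empty cone in place of an empty segment. This leaves room for only a one-dimensional family of points in each tile. Fully stretched configurations give the lower bound. ∎

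### C. Discussion

Thms. 1 and 3 separate margin from sample complexity, already for two links. Every feature map has $\gamma^{-2}\ge c\delta^{-2}$, although $\delta^{-3/2-o(1)}$ samples suffice. This limits guarantees derived from the margin. It is not a lower bound on the actual error of every SVM.

The exponent in Thm. 2 is sharp for an elementary reason. Take the points $(k\sqrt\sigma,(k^2+m)\sigma)$ with slopes $2k\sqrt\sigma$, for integers $0\le k\le1/(2\sqrt\sigma)$ and $0\le m\le1/(2\sigma)$, and order them by $m$. Point $(k',m')$ lies at height $((k'-k)^2+m'-m)\sigma$ above line $(k,m)$, so (1) holds. This is the parabola construction of [10]. The ordering replaces their requirement that no difference $m-m'$ be a nonzero square.

## V. LCD with Statistical Guarantees

### A. LCD with Guarantees: The Sweep Rule

Given labeled samples, let $F$ be the union of the sweeps of the free ones. The *sweep rule* declares $q$ free exactly when $A(q)\cap W\subset F$.

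There are two versions. If the distribution is supported on $\mathcal X^\delta$ with $\delta$ known, we use the sweeps $S_\delta(q_i)$ and need only labels. If the exact detector reports clearances, as it does in [3], we use $S_{\operatorname{cl}(q_i)}(q_i)$ and allow any distribution on $\mathcal X$. Write $\beta(\delta)=\Pr[q\text{ is free and }\operatorname{cl}(q)<\delta]$.

**Lemma 1** (Error of the sweep rule). The sweep rule never declares a forbidden configuration free. After $m$ samples its expected error is at most
$$\beta(\delta)+\frac{V(\delta)}{m+1}.$$
In the second version this holds for all $\delta$ simultaneously.

*Proof.* The set $F$ misses $\mathcal O$, which gives the first claim.

Draw $m+1$ samples, and classify each by the rule trained on the other $m$. Consider the misclassified samples of clearance at least $\delta$. They are all free, and each has a private point in the list they form. So there are at most $V(\delta)$ of them. By symmetry, the last sample is one of them with probability at most $V(\delta)/(m+1)$. All other errors have total probability at most $\beta(\delta)$. ∎

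### B. LCD with Guarantees: Unknown Clearance

**Algorithm 1.** Given $\varepsilon$ and $\xi$, repeat for $k=1,2,\dots$:

1. Train the second version of the sweep rule on $2^k$ fresh samples.
2. Test it on $\lceil(8/\varepsilon)\ln(2^k/\xi)\rceil$ fresh samples.
3. Return it if its test error is at most $\varepsilon/2$.

**Lemma 2** (Convergence). For every environment and every distribution on $\mathcal X$, Algorithm 1 halts almost surely. With confidence $1-\xi$, its output has error at most $\varepsilon$. For any small $\delta$ with $\beta(\delta)\le\varepsilon/16$, the expected number of training samples is $O_\eta(\delta^{-3/2-\eta}/\varepsilon)$.

*Proof.* By the Chernoff bound, a rule with error above $\varepsilon$ passes test $k$ with probability at most $\xi2^{-k}$. Summing over $k$ gives the confidence claim.

The free space is open, so $\beta(\delta)\to0$ as $\delta\to0$. Fix $\delta$ with $\beta(\delta)\le\varepsilon/16$. Once $2^k\ge16V(\delta)/\varepsilon$, Lemma 1 bounds the expected test error by $\varepsilon/8$. Each such round therefore fails with probability at most $1/4$. The expected training cost is $O(V(\delta)/\varepsilon)$, and Thm. 3 bounds $V(\delta)$. ∎

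## VI. Comparison of the Bounds

We report no experiments. The table lists the exponent of $1/\delta$ in each sample bound, for fixed $\varepsilon$ and $\xi$.

| Bound | 2 links | 7 links | $d$ links |
|---|---|---|---|
| Gaussian features, as analyzed in [3] | 4.5 | 15.75 | $9d/4$ |
| Memorizing a C-space grid | 2 | 7 | $d$ |
| Best possible $\gamma^{-2}$ bound (Thm. 1) | 2 | 2 | 2 |
| Optimal, segment links (Thm. 3) | 1.5 | 1.5 | $3/2$ |
| Optimal, thick links (Thm. 4) | 1 | 1 | 1 |

## VII. Conclusion and Future Work

We determined how the optimal margin and sample complexity of a planar arm scale with clearance. The exponents do not depend on the number of links, but the sample exponent does depend on their shape.

The results are asymptotic. Our constants depend on the number of singular radii of the arm, which can be exponential in $d$. The constant in Thm. 2 comes from a compactness argument and is not explicit, although Algorithm 1 does not use it. We have not treated joint limits, self-collision or query time.

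A natural next step is to find the exponents for spatial arms, where one expects a connection to the minimal distance problem in $\mathbb R^3$. We also do not know whether Thm. 2 holds with $\eta=0$.

## Appendix

### A. Geometry of the Arm

Near a singular configuration, a joint motion of size $\delta$ may change the radius of a point by only $\delta^2$. The following lemma accounts for this.

**Lemma 3** (Tiles). Let $b>0$ be a sufficiently small constant. Then $W$ can be partitioned into $O(1/\delta)$ *small* tiles and a family of *regular* tiles with these properties.

(a) If $A(q)$ meets a small tile, then $S_\delta(q)$ contains that tile.

(b) Each regular tile $Z$ lies in a $b\rho\times b\rho^2$ rectangle, for some $\rho\in[\delta,1]$. Let $T_Z$ map this rectangle affinely onto $[0,1]^2$, and put $\sigma_Z=\delta/(2\rho)$. If $p'\in Z$ and $\operatorname{dist}(T_Zp',T_ZA(q))\le\sigma_Z$, then $p'\in S_\delta(q)$.

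(c) $\sum_Z1/\sigma_Z=O(\delta^{-1}\log(1/\delta))$.

*Proof.* Let $K=\{\pm l_1\pm\dots\pm l_k:0\le k\le d\}$, a finite set containing $0$ and $1$. Put $\tau(r)=\int_0^r\operatorname{dist}(t,K)^{-1/2}dt$.

*Claim.* There is $c_0>0$ such that the following holds. Let $p\in A(q)$ and $p'$ have moduli at least $r_0/2$, and arguments differing by at most $c_0\delta$. Suppose that either $|p|=|p'|$, or the closed interval between $|p|$ and $|p'|$ misses $K$ and has $\tau$-length at most $c_0\delta$. Then $p'\in S_\delta(q)$.

If $|p|=|p'|$, we rotate the base. Otherwise, say $p$ lies on link $k$. Parametrize the points of this link by absolute angles and arclength:
$$P(z)=\sum_{j<k}l_je^{i\theta_j}+se^{i\theta_k},\qquad z=(\theta,s)\in\mathbb R^k\times[0,l_k].$$
Let $z_0$ represent $p$ in configuration $q$. Put $r=|P|$ and $\varphi_j=\theta_j-\arg P$. Where $r>0$, we have
$$r=\sum_{j<k}l_j\cos\varphi_j+s\cos\varphi_k,$$
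and the partial derivatives of $r$ are $-l_j\sin\varphi_j$ for $j<k$, then $-s\sin\varphi_k$, and $\cos\varphi_k$. Let $\mu$ be their largest absolute value, omitting the last one if $s\in\{0,l_k\}$.

Since $1-|\cos\varphi|\le\sin^2\varphi$, each term $l_j\cos\varphi_j$ is within $O(\mu^2)$ of $\pm l_j$. The same applies to the last term when $s=l_k$, and that term vanishes when $s=0$. If $0<s<l_k$, then $s\le s|\sin\varphi_k|+s|\cos\varphi_k|\le2\mu$, so $|s\cos\varphi_k|\le2\mu^2$. In all cases $\operatorname{dist}(r,K)=O(\mu^2)$. Hence, wherever $r\notin K$, some coordinate can be moved both ways and changes $\tau(r)$ at rate at least a constant $c_1>0$.

Suppose $|p'|>|p|$; the other case is symmetric. Let $z$ minimize
$$\max\{\tau(|p'|)-\tau(r(z)),0\}+\tfrac12c_1\|z-z_0\|.$$
Comparison with $z_0$ gives $r(z)\ge|p|$ and $\|z-z_0\|\le2c_0\delta/c_1$. If $r(z)<|p'|$, then $r(z)\notin K$, and moving one coordinate would lower the objective. So $r(z)\ge|p'|$, and $r=|p'|$ somewhere on the segment from $z_0$ to $z$. A base rotation by $O(c_0\delta)$ then corrects the argument. The total joint motion is $O(c_0\delta)$, which is at most $\delta/2$ for small $c_0$. This proves the claim.

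*Small tiles.* The radii with $\operatorname{dist}(r,K)<\delta^2$ consist of points of $K$ and $O(1)$ intervals that miss $K$, each of $\tau$-length $O(\delta)$. Cut these intervals into pieces of $\tau$-length at most $c_0\delta$, and treat each point of $K$ as a separate piece. Cut the circle of arguments into $O(1/\delta)$ arcs of length at most $c_0\delta$. The resulting polar boxes, intersected with $W$, satisfy (a).

*Regular tiles.* For $\rho=\delta,2\delta,4\delta,\dots$, consider the part of $W$ where $\rho^2\le\operatorname{dist}(|p|,K)<4\rho^2$. It consists of $O(1)$ annuli of width $O(\rho^2)$. Cover it by $O_b(1/\rho)$ rectangles of size $b\rho\times b\rho^2$, centered in it, with their long sides tangential. Assign each point to one rectangle containing it. Each $\rho$ contributes $O(1/\delta)$ to the sum in (c).

In (b), let $p\in A(q)$ satisfy $|T_Zp-T_Zp'|\le\sigma_Z\le1/2$. Both points lie in the rectangle dilated by two about its center. On that set the modulus varies by $O(b\rho^2)$. For small $b$, it therefore stays above $r_0/2$ and at distance at least $\rho^2/2$ from $K$. Its derivative along the long side is $O(\rho)$.

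The points differ by at most $b\delta$ along the long side and $b\rho\delta$ along the short side. So their moduli differ by $O(b\rho\delta)$, and their arguments and $\tau$-values differ by $O(b\delta)$. For small $b$ the claim applies. ∎

**Lemma 4** (Realizing lines). There are affine workspace coordinates $(x,y)$ and a constant $\Lambda$ such that, with $\omega=\Lambda\delta$, the following holds. To each line $\ell$ with slope in $[-1,1]$ and $|\ell(0)|\le3$ we can assign a configuration $q_\ell$. Every finite union of discs of radius $2\omega$ centered in $[0,1]\times[-1,2]$ is an environment, and in it:

(a) if some center is within vertical distance $\omega$ of $\ell$, then $q_\ell$ is forbidden and lies in $\mathcal X^\delta$;

(b) if all centers are at vertical distance at least $5\omega$ from $\ell$, then $q_\ell$ is free and lies in $\mathcal X^\delta$.

*Proof.* Put $a=1-l_d$ and fix $r_*$ with $\max(a,r_0)<r_*<1$. Give coordinates $(x,y)$ to the point $(r_*+c_2x,\,c_2^2y)$, for a small constant $c_2$. Then $\Omega=[-10,10]^2$ lies outside the disc of radius $\max(a,r_0)$ about the base, and each admissible $\ell$ is close to the horizontal axis.

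Keep the first $d-1$ links straight. Put the last joint where $\ell$ meets the circle of radius $a$ on the right, and point the last link outward along $\ell$. Then $A(q_\ell)\cap\Omega=\ell\cap\Omega$.

Choose $\Lambda$ so that a joint motion of size at most $\delta$ moves each point of the arm by at most $\omega$ in the new coordinates. After such a motion, the arm is within $2\omega$ of a center in case (a). In case (b), it is at distance at least $5\omega/\sqrt2-\omega>2\omega$ from every center. ∎

### B. Proof of Thm. 1

**Lower bound.** Fix a regular tile $Z$ and a power of two $\kappa\in(\sigma_Z/8,\sigma_Z/4]$. Consider a segment in $[0,1]^2$ with slope in $[-1,1]$; for other slopes, exchange the axes.

Extend the segment until its $x$-range has distinct endpoints in $\kappa\mathbb Z$. Split this range into $O(\log(1/\delta))$ dyadic intervals of length at least $\kappa$. Over each interval, round the two end heights to $\kappa\mathbb Z$, and take the parallelogram of vertical half-width $\kappa$ about the rounded segment. These parallelograms cover the original segment and lie within distance $3\kappa<\sigma_Z$ of it.

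For each dyadic length $l$, there are $O(l^{-1}\cdot\kappa^{-1}\cdot l\kappa^{-1})=O(\kappa^{-2})$ possible parallelograms. Call their preimages under $T_Z$, intersected with $Z$, the *pieces* of $Z$. There are $O(\sigma_Z^{-2}\log(1/\delta))$ pieces, and we give each the weight $\sigma_Z$. Each small tile is also a piece, of weight one.

A configuration $q$ *selects* the small tiles that it meets, and the pieces obtained by covering each of its links in each regular tile. The selected pieces cover $A(q)\cap W$, and by Lemma 3 they lie in $S_\delta(q)$. For a piece $E$ of weight $\sigma_E$, set
$$\phi(q)_E=\sigma_E^{-1/2}\,\mathbf 1[q\text{ selects }E],\qquad\alpha_E=\sigma_E^{1/2}\,\mathbf 1[E\cap\mathcal O\ne\emptyset].$$
Add one more coordinate, with $\phi(q)_0=1$ and $\alpha_0=-1/2$.

Then $\langle\alpha,\phi(q)\rangle\ge1/2$ for forbidden $q$, and $\langle\alpha,\phi(q)\rangle=-1/2$ for free $q\in\mathcal X^\delta$. Both squared norms are at most
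$$O(1/\delta)+O(\log(1/\delta))\sum_Z\sigma_Z^{-1}=O(\delta^{-1}\log^2(1/\delta)).$$
Dividing both vectors by the square root of this bound gives the claimed margin.

**Upper bound.** Work in the coordinates of Lemma 4. Take the $n=\Theta(\delta^{-2})$ lines with $\ell(0),\ell(1)\in20\omega\mathbb Z\cap[0,1]$. Let the obstacle centers be a Poisson process on $[0,1]\times[-1,2]$ with intensity measure $\mu=\text{area}/\omega$.

Let $U_\ell=\{0\le x\le1,\ |y-\ell(x)|\le8\omega\}$. On this tube define
$$G_\ell(x,y)=g\big((y-\ell(x))/\omega\big),\qquad g=\mathbf 1_{[2,4]}-\mathbf 1_{[-4,-2]}.$$
If $U_\ell$ contains exactly one center, let $Y_\ell$ be the value of $G_\ell$ there. Otherwise let $Y_\ell=0$. Then $\mathbb E|Y_\ell|=4e^{-16}$.

If $Y_\ell\ne0$, Lemma 4 shows that $q_{\ell+3\omega}$ and $q_{\ell-3\omega}$ lie in $\mathcal X^\delta$ and have labels $Y_\ell$ and $-Y_\ell$. Let $\phi$ have margin $\gamma$, and put $v_\ell=\phi(q_{\ell+3\omega})-\phi(q_{\ell-3\omega})$. In every outcome,
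$$2\gamma\sum_\ell|Y_\ell|\le\Big\langle\alpha,\sum_\ell Y_\ell v_\ell\Big\rangle\le\Big\|\sum_\ell Y_\ell v_\ell\Big\|.$$
Taking expectations and using $\|v_\ell\|\le2$ gives
$$4e^{-16}\gamma n\le\Big(\sum_{\ell,\ell'}|\mathbb E\,Y_\ell Y_{\ell'}|\Big)^{1/2}.\tag{2}$$

For $\ell\ne\ell'$, put $I=U_\ell\cap U_{\ell'}$. The product $Y_\ell Y_{\ell'}$ is nonzero only if the tubes share their single center, or each has a single center outside $I$. Since $\int_{U_\ell}G_\ell\,d\mu=0$,
$$\mathbb E\,Y_\ell Y_{\ell'}=e^{-\mu(U_\ell\cup U_{\ell'})}\Big(\int_IG_\ell G_{\ell'}\,d\mu+\int_IG_\ell\,d\mu\int_IG_{\ell'}\,d\mu\Big).$$

*Case 1: the lines differ at both ends.* Then $I$ is empty or is the full parallelogram in which the two infinite strips meet. The two vertical offsets are coordinates on it with constant Jacobian. Since $g$ is odd, all three integrals vanish.

*Case 2: the lines share one end and differ by $20\omega k$ at the other.* Then $I$ is half of that parallelogram, cut through its center, and $\mu(I)=O(1/k)$. The product $G_\ell G_{\ell'}$, extended to the full parallelogram, is centrally symmetric. So the first integral still vanishes, and $|\mathbb E\,Y_\ell Y_{\ell'}|=O(1/k^2)$.

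Each $\ell$ has at most four partners for each $k$. The double sum in (2) is therefore $O(n)$, and $\gamma=O(n^{-1/2})=O(\delta)$. ∎

### C. Proof of Thm. 2

**Step 1: cells.** For $u,v\in(0,1]$, partition the indices into *$(u,v)$-cells* according to the value of
$$\Big(\lfloor x_i/u\rfloor,\ \lfloor a_i/v\rfloor,\ \big\lfloor\ell_i(u\lfloor x_i/u\rfloor)/(uv)\big\rfloor\Big).$$
Call a set of indices *$(u,v,z)$-narrow* if all $i,j$ in it satisfy
$$|x_i-x_j|\le u,\qquad|a_i-a_j|\le v,\qquad|y_j-\ell_i(x_j)|\le z.$$
A $(u,v)$-cell is $(u,v,2uv)$-narrow. The number of $(u',v')$-cells that a $(u,v,z)$-narrow set meets is
$$O\Big(\big(1+\tfrac u{u'}\big)\big(1+\tfrac v{v'}\big)\big(1+\tfrac{z+u'v}{u'v'}\big)\Big).\tag{3}$$
Indeed, once the first entry of the label is fixed, the heights appearing in the third entry differ by at most $z+u'v$.

Let $N(u,v)$ be the largest size of a $(u,v)$-cell, and let $\nu(u,v)$ be the number of nonempty cells. By (3), changing $u$ and $v$ by factors of at most $L\ge1$ changes $N$ and $\nu$ by factors $O(L^4)$.

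By (1), cells with $uv\le\sigma/3$ are singletons. Hence $N(u,v)=O(1)$ when $uv=\sigma$. The whole index set is $(1,2,2)$-narrow, so $n=O(\sigma^{-2})$ and $N(1,1)\ge cn$.

Suppose the theorem fails. Then there are $\eta>0$ and a sequence of examples with $\sigma\to0$ and $n\ge\sigma^{-3/2-\eta}$. Write $X\lessapprox Y$ for $X\le\sigma^{-o(1)}Y$, uniformly in the scales involved.

Let $J=\lceil\log\log(1/\sigma)\rceil$, and consider the $(J+1)^2$ partitions with $u,v\in\{\sigma^{k/J}:0\le k\le J\}$. Classify each index by the sizes of its cells in all these partitions, rounded down to powers of two. There are at most $(1+\log_2n)^{(J+1)^2}=\sigma^{-o(1)}$ classes. Keep only the largest class, and redefine $n$, $N$ and $\nu$ accordingly.

In each of these partitions, the surviving cells originally had equal sizes up to a factor of two. Therefore
$$\nu(u,v)\,N(u,v)\lessapprox n.\tag{4}$$
Rounding the scales extends (4) to all $u,v\in[\sigma,1]$.

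**Step 2: many ordered incidences at a coarse scale.** Fix $u,v,w\in(0,1]$ with $uvw^2\ge\sigma$. Fix a smooth $\chi$ with $\mathbf 1_{[-5,5]}\le\chi\le\mathbf 1_{[-6,6]}$, and define
$$B(t)=\frac1t\sum_{\substack{i\le j\\ \text{in the same }(u,v)\text{-cell}}}\chi\Big(\frac{y_j-\ell_i(x_j)}{uvt}\Big).$$

Let $\mathcal P$ be the common refinement of the $(u,v)$- and $(uw,v)$-partitions. Let $\mathcal L$ be the common refinement of the $(u,v)$- and $(u,vw)$-partitions. By (3), each $(uw,v)$-cell and each $(u,vw)$-cell meets $O(1)$ of the $(u,v)$-cells. So (4) gives
$$|\mathcal P|\lessapprox n/N(uw,v),\qquad|\mathcal L|\lessapprox n/N(u,vw).$$

All but $n/4$ indices $k$ have at least $n/(4|\mathcal P|)$ indices $j\ge k$ in their $\mathcal P$-part. Likewise, all but $n/4$ have at least $n/(4|\mathcal L|)$ indices $i\le k$ in their $\mathcal L$-part. This gives at least $n^3/(32|\mathcal P||\mathcal L|)$ triples $i\le k\le j$. Each triple lies in one $(u,v)$-cell and satisfies
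$$|y_j-\ell_i(x_j)|\le|y_j-\ell_k(x_j)|+|y_k-\ell_i(x_k)|+|a_k-a_i||x_j-x_k|\le5uvw.$$

For fixed $(i,j)$, the possible $k$ form a $(uw,vw,2uvw)$-narrow set. By (3), there are $O(N(uw,vw)/w)$ of them. Hence
$$n\,\frac{N(uw,v)\,N(u,vw)}{N(uw,vw)}\lessapprox B(w).\tag{5}$$

**Step 3: an ordered high–low inequality.** We show that for $\sigma/(6uv)\le t\le w$,
$$|B(t)-B(t/2)|\lessapprox n\,t^{-3/2}\sqrt{N(ut,v)\,N(u,vt)}.\tag{6}$$

Fix a $(u,v)$-cell $Q$, one of its lines $\ell_0$, and the left endpoint $x_Q$ of its $x$-interval. Apply the map
$$(x,y)\mapsto\big((x-x_Q)/u,\ (y-\ell_0(x))/(uv)\big),$$
and keep the same notation for the images. The points now have abscissae in $[0,1]$, and the slopes lie in $[-1,1]$. By (3):

- a $t\times t$ square contains $O(N(ut,v))$ of the points;
- only $O(N(u,vt))$ lines have both their slope and their height at $x=0$ in given intervals of length $O(t)$, and the same holds at $x=2$.

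Put $\psi(s)=\chi(s)-2\chi(2s)$, which has integral zero. The contribution of $Q$ to $B(t)-B(t/2)$ is $t^{-1}\sum_{i\le j}\Psi_{ij}$, where $\Psi_{ij}=\psi((y_j-\ell_i(x_j))/t)$. We first bound the operator norm of the full matrix $\Psi$.

For real coefficients $c_i$, let $F(x,y)=\sum_ic_i\psi((y-\ell_i(x))/t)$. In $L^2([0,2]\times\mathbb R)$, the Gram matrix of the functions $\psi((y-\ell_i(x))/t)$ is
$$\Gamma_{ik}=t\int_0^2H\big((\ell_i(x)-\ell_k(x))/t\big)\,dx.$$
Here $H$ is the autocorrelation of $\psi$. It is supported in $[-12,12]$ and has integral zero.

Suppose $|\ell_i-\ell_k|>12t$ at both $x=0$ and $x=2$. Then the argument of $H$ either misses the support or crosses all of it, so $\Gamma_{ik}=0$. Otherwise $|\Gamma_{ik}|=O(t/(1+m))$, where $m=\lfloor|a_i-a_k|/t\rfloor$. For fixed $i$ and $m$, there are $O(N(u,vt))$ such indices $k$. Bounding $\|\Gamma\|$ by its largest absolute row sum gives
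$$\int_{[0,2]\times\mathbb R}F^2\lessapprox t\,N(u,vt)\sum_ic_i^2.$$
The same bound holds for $tF_x$, $tF_y$ and $t^2F_{xy}$. These have the same form as $F$, with $\psi'$ or $\psi''$ in place of $\psi$ and with coefficients $c_i$ or $-a_ic_i$.

The one-dimensional Sobolev inequality, applied in each variable, gives
$$F(p)^2\le Ct^{-2}\int_{p+[0,t]^2}\big(F^2+t^2F_x^2+t^2F_y^2+t^4F_{xy}^2\big).$$
Sum this over the points of $Q$. The squares overlap with multiplicity $O(N(ut,v))$, so
$$\|\Psi\|\lessapprox t^{-1/2}\sqrt{N(ut,v)\,N(u,vt)}.$$

To impose the order, we use the Rademacher–Menshov splitting and bisect the ordered set $Q$ repeatedly. The pairs $i<j$ fall into $\lceil\log_2|Q|\rceil$ layers. Each layer is a union of blocks $I\times I'$ on disjoint sets of indices. A block contributes at most $\|\Psi\|\sqrt{|I||I'|}$ in absolute value, so a layer contributes at most $\|\Psi\||Q|$. So does the diagonal. Summing over layers and cells proves (6).

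**Step 4: passing to the limit.** Starting from $t=w$, halve $t$ until $t<\sigma/(6uv)$. By (1), only the terms $i=j$ remain, so $B(t)=n/t=O(nuv/\sigma)$. Combining this with (5) and (6) gives
$$\frac{N(uw,v)\,N(u,vw)}{N(uw,vw)}\lessapprox\sup_{\sigma/(uv)\le t\le w}t^{-3/2}\sqrt{N(ut,v)\,N(u,vt)}.\tag{7}$$
The final term, and the $O(1)$ scales below $\sigma/(uv)$, are absorbed by the term $t=\sigma/(uv)$.

Let $\Delta=\{z\in\mathbb R_{\ge0}^2:|z|\le1\}$, where $|z|=z_1+z_2$. On $\Delta$ define
$$h_\sigma(z)=\frac{\log N(\sigma^{z_1},\sigma^{z_2})}{\log(1/\sigma)}+\frac32|z|.$$
By Step 1, these functions are bounded, and are Lipschitz with a common constant up to an additive $o(1)$. A subsequence therefore converges uniformly to a Lipschitz function $h$. It satisfies
$$h(0)\ge\tfrac32+\eta,\qquad h(z)=\tfrac32\quad\text{when }|z|=1.$$

Put $e=(1,1)$ and $M_s(z)=\frac12\big(h(z_1+s,z_2)+h(z_1,z_2+s)\big)$. Taking logarithms in (7) gives
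$$2M_t(z)-h(z+te)\le\max_{t\le s\le1-|z|}M_s(z)\qquad\text{for }0<t\le\tfrac12(1-|z|).\tag{8}$$

**Step 5: a maximum principle.** Let $\lambda=\eta/2$, and let $z^*$ maximize $g(z)=h(z)+\lambda|z|$ on $\Delta$. The boundary values above show that $\theta:=1-|z^*|$ is positive.

We claim that arbitrarily close to $z^*$ there are interior points $z$ at which $h$ is differentiable and
$$h(z+se)\le h(z)-\lambda s\qquad\text{for }0\le s\le\tfrac12(1-|z|).\tag{9}$$

Let $\kappa>0$ be small. By the theorems of Rademacher and Fubini, we can choose an interior point $z'$ within $\kappa$ of $z^*$ such that $g(z')>g(z^*)-\kappa$ and $h$ is differentiable at almost every point $z'+se$ of $\Delta$. The Lipschitz function $\varphi(s)=g(z'+se)-\lambda s$, for $s\ge0$, satisfies
$$\varphi(0)>g(z^*)-\kappa,\qquad\varphi(s)\le g(z^*)-\lambda s.$$
So each value in $[g(z^*)-2\kappa,\,g(z^*)-\kappa]$ is taken by $\varphi$ for a last time. That time is at most $2\kappa/\lambda$, and $\varphi$ stays below the value afterwards.

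These last times do not form a null set, since their Lipschitz image is an interval. Choose one, $s_0$, such that $h$ is differentiable at $z=z'+s_0e$. The inequality $\varphi(s_0+s)\le\varphi(s_0)$ is exactly (9), which proves the claim.

Fix such a $z$ with $1-|z|\ge\theta/2$ and $g(z)\ge g(z^*)-\lambda\theta/8$. For small $t>0$, let $s$ attain the maximum in (8).

*Case 1: $s\le(1-|z|)/2$.* Apply (8) with $s$ in place of $t$. Its right side is still $M_s(z)$, so $M_s(z)\le h(z+se)$. By (9), $M_s(z)\le h(z)-\lambda s$.

*Case 2: $s>(1-|z|)/2$.* Then $s\ge\theta/4$, and the maximality of $g(z^*)$ gives
$$M_s(z)\le g(z^*)-\lambda(|z|+s)\le h(z)+\lambda\theta/8-\lambda s\le h(z)-\lambda s/2.$$

In both cases the right side of (8) is at most $h(z)-\lambda t/2$. By differentiability, the left side is $h(z)+o(t)$. Letting $t\to0$ gives a contradiction. ∎

### D. Proof of Thm. 3

**Upper bound.** Let $q_1,\dots,q_n$ have private points $p_1,\dots,p_n$. By Lemma 3(a), a small tile contains at most one of them.

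Consider those in a regular tile $Z$, and write $T_Zp_i=(x_i,y_i)$. The link through $p_i$ extends at least $\frac12\min_kl_k$ on one side of $p_i$. The map $T_Z$ stretches all lengths by at least $1/b$. So for small $b$, the set $T_ZA(q_i)$ contains a segment of length two starting at $(x_i,y_i)$.

Keep a quarter of the indices and rotate the square, so that all these segments point to the right with slopes in $[-1,1]$. Let $\ell_i$ be their lines, and order the indices by increasing $x_i$. For $i<j$, the point $(x_j,\ell_i(x_j))$ lies on segment $i$. Since $p_j\notin S_\delta(q_i)$, Lemma 3(b) gives $|y_j-\ell_i(x_j)|>\sigma_Z$.

Thm. 2, Lemma 3(c) and the bound $\sigma_Z\ge\delta/2$ now give
$$V(\delta)\le O(1/\delta)+4C_{\eta/2}\sum_Z\sigma_Z^{-3/2-\eta/2}=O_\eta\big(\delta^{-3/2-\eta/2}\log(1/\delta)\big).$$

For a distribution on $\mathcal X^\delta$ we have $\beta(\delta)=0$. By Lemma 1 and Markov's inequality, a block of $\lceil2V(\delta)/\varepsilon\rceil$ samples gives error at most $\varepsilon$ with probability at least $1/2$. Adding samples never increases the error of the sweep rule. Hence $\lceil\log_2(1/\xi)\rceil$ independent blocks give confidence $1-\xi$. For small $\delta$, the constants and the factor $\log(1/\delta)$ are absorbed by $\delta^{-\eta/2}$.

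**Lower bound.** Fact 2 provides $\delta^{-3/2+o(1)}$ pairs $p_i\in\ell_i$, with $p_i\in[0,1]^2$ and $\operatorname{dist}(p_i,\ell_j)\ge5\omega$ for $i\ne j$. After exchanging the axes if necessary, at least half of the lines have slope in $[-1,1]$. Keep those, and read them in the coordinates of Lemma 4.

For any set $I$ of indices, place discs of radius $2\omega$ at the points $p_i$ with $i\in I$. By Lemma 4, every $q_{\ell_i}$ lies in $\mathcal X^\delta$, and it is forbidden exactly when $i\in I$. These configurations are thus shattered, and Fact 1 applies. ∎

### E. Proof of Thm. 4

**Upper bound.** Use the sweep rule with $A(q)+D_R$ in place of $A(q)$, with $S_\delta(q)+D_R$ in place of $S_\delta(q)$, and with $\{|p|\ge r_0+R\}$ in place of $W$. Lemma 1 and the block argument are unchanged. It suffices to show that a list with private points has length $O(\delta^{-1}\log(1/\delta))$.

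Let $p_j$ be a private point of $q_j$. The disc $B_j=p_j+D_R$ contains a point $c_j\in A(q_j)\cap W$, and it misses $S_\delta(q_i)$ for all $i\ne j$. By Lemma 3, a small tile contains at most one $c_j$, and the points $T_Zc_j$ from a regular tile $Z$ are $\sigma_Z$-separated.

The ellipse $T_ZB_j$ has semi-axes $R/(b\rho)$ and $R/(b\rho^2)$, so its least radius of curvature is $R/b$. For $b\le R/2$, it is therefore a union of discs of radius two. Any point of such a disc is the apex of a $120^\circ$ sector of radius two inside the disc. Hence $T_Zc_j$ is the apex of a sector of radius two, spanning one of six fixed $60^\circ$ ranges of directions, that contains no other $T_Zc_i$.

Consider the points that share a range. Their projections onto the line perpendicular to its bisector are $\sigma_Z/2$-separated. So $Z$ contains $O(1/\sigma_Z)$ of the points $c_j$, and Lemma 3(c) gives the bound.

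**Lower bound.** For $1\le j\le1/(C_3\delta)$, let $q_j$ be the fully stretched configuration in direction $jC_3\delta$. Let $o_j$ be the point in that direction at radius $1+R-C_2\delta^2$. The constants $C_2$ and $C_3$ are chosen below.

There is a constant $C_1$ such that, whenever $\|q-q_j\|\le\delta$, all nonzero points of $A(q)$ have argument within $C_1\delta$ of $jC_3\delta$, and the tip has modulus at least $1-C_1\delta^2$. For points $o$ and $p$ whose arguments differ by $\vartheta$,
$$|o-p|^2=(|o|-|p|)^2+4|o||p|\sin^2(\vartheta/2).$$

For $o=o_j$ and $p$ the tip, this is at most $(R-(C_2-C_1)\delta^2)^2+(1+R)C_1^2\delta^2$. Choose $C_2$ large enough that this is below $R^2$.

For $o=o_i$ with $i\ne j$, and $p\in A(q)$ with $|p|\ge1/2$, it is at least $R^2-2RC_2\delta^2+c(C_3-C_1)^2\delta^2$. Choose $C_3$ large enough that this exceeds $R^2$. Points with $|p|<1/2$ are also farther than $R$ from $o_i$.

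Thus, throughout the $\delta$-ball about $q_j$, the thick arm covers $o_j$ and no other $o_i$. The subsets of $\{o_j\}$ therefore shatter $\Omega(1/\delta)$ configurations, all with clearance at least $\delta$. Fact 1 completes the proof. ∎
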